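\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\bk}{\overline{\kappa}}

\begin{document}
\title{What a data-driven subsampling step can gain:\\
sharp exponents for kernel density estimators\\ under $\theta$-weak dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bardet, Doukhan, Lang and Ragache restore the central limit theorem for a kernel density
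estimator by keeping one observation out of $m$. Their step $m$ depends on the decay rate of the
dependence coefficients, and they suggest estimating this rate. We determine, up to factors
$n^{o(1)}$, what any choice of $m$ from the data can guarantee. The processes are $\theta$-weakly
dependent with bounded marginal and pair densities. The kernel is Lipschitz with compact support,
the bandwidth is $n^{-\beta}$, and the bias is removed by centring. The central limit theorem is
required for each process with $\theta_r=O(r^{-a_0})$, where $a_0>2\beta$. We show that the data
can improve the guarantee on classes with faster decay if and only if $1<a_0<2$ and
$\beta<a_0/(2+2a_0)$. They can fully replace knowledge of the rate if and only if
$a_0\ge\min\{2,(1+\beta)/(1-\beta)\}$, which is $3/2$ for the bandwidth $n^{-1/5}$. An explicit
randomized rule attains the optimal exponents. The lower bounds assume no uniformity in the
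process.
\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be observations of a stationary process with marginal density $f$. For a step
$m$ and a bandwidth $h$, the subsampled kernel estimator is
\begin{equation}\label{est}
\widehat f_m(x)=\frac1{kh}\sum_{i=1}^{k}K\Big(\frac{x-X_{im}}h\Big),\qquad k=\lfloor n/m\rfloor .
\end{equation}
Bardet, Doukhan, Lang and Ragache (2008), cited below as BDLR, proved that for large enough $m$ it
obeys the same central limit theorem (C.L.T.) as under independence, with normalization $\sqrt N$,
$N=kh$. We call $N$ the effective size. Suppose that $h=n^{-\beta}$ and that the process is
$\theta$-weakly dependent with $\theta_r=O(r^{-a})$. For $a>3$ no subsampling is needed (see also
Coulon-Prieur and Doukhan, 2000). For $a\le3$, the estimates of BDLR allow $N=n^y$ for
$0<y<(a-3\beta)/(a\vee1)$.

In their Section 4.2, BDLR single out the main drawback of subsampling: the step depends on the
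unknown decay rate. They suggest that a step could be fitted by estimating this rate. This raises
the question studied here.
\begin{center}
How large an effective size can a step chosen from the data guarantee?
\end{center}

We ask that the C.L.T. hold for each process with decay exponent $a_0>2\beta$ and with bounded
marginal and pair densities. Among such rules, the best effective size that can be guaranteed for
processes with exponent $a\ge a_0$ turns out to be
\[
n^{\min\{\kappa(a),\,\bk(a_0)\}+o(1)},
\]
and one rule attains it for all $a$ at once. Here $\kappa(a)$ is the best exponent when $a$ is
known, and $\bk(a_0)$ is a ceiling that applies even to some finitely dependent process. Both are
given in \eqref{kappa}. For $\beta=1/5$, the whole sample corresponds to the exponent $4/5$, and the
values are as follows.
\begin{center}
\begin{tabular}{l|ccccc}
$a_0$ & $1/2$ & $1$ & $5/4$ & $3/2$ & $2$\\ \hline
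deterministic step of BDLR & none & $2/5$ & $13/25$ & $3/5$ & $7/10$\\
best deterministic step, $\kappa(a_0)$ & $2/15$ & $3/5$ & $17/25$ & $11/15$ & $4/5$\\
ceiling for data-driven steps, $\bk(a_0)$ & $2/15$ & $3/5$ & $32/45$ & $4/5$ & $4/5$
\end{tabular}
\end{center}

Informally, two kinds of episodes, during which the process gathers near $x$, can spoil the C.L.T.
Frequent episodes inflate the variance, and the sample reveals them. Episodes too rare to occur in
the sample move the centring, and nothing reveals them. A deterministic step must guard against
both kinds, whereas a data-driven step can test for the first. Most of the work consists in showing
that, below the ceiling, one variance test suffices to certify the C.L.T.

Several earlier works are related. Limits to the adaptation of confidence sets to unknown smoothness
are due to Low (1997) and Cai and Low (2004). A window of partial adaptation appears in Robins and
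van der Vaart (2006). For time series, P\"otscher (2002) showed that estimating a memory parameter
is ill-posed, and Herrera-Mar\'in (2026) proved that intervals for a branching ratio cannot adapt to
lighter memory. These results concern risk or coverage that is uniform over a class. The C.L.T. of
BDLR concerns one fixed process, so our lower bounds have to work under this weaker requirement. On
the positive side, Khaleghi and Lugosi (2023) estimate mixing coefficients consistently from one
path, and Hamadou {\it et al.} (2026) tune a random thinning in regression through an estimated
memory order. We know of no earlier optimality result for a data-driven step in \eqref{est}.

Section \ref{sec:setting} gives the assumptions. Section \ref{sec:blocks} states five lemmata on
block sums. Section \ref{sec:appli} contains the rule and the lower bounds. All proofs are gathered
in Section \ref{sec:proofs}.

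\section{Weakly dependent processes and subsampling rules}\label{sec:setting}

Let $X=(X_t)_{t\in\Z}$ be real and strictly stationary, and put $\cF_t=\sigma(X_s,\,s\le t)$.
Lipschitz constants on $\R^v$ refer to the $\ell^1$ norm.

\begin{definition}
For $r\ge1$, $\theta_r$ is the smallest constant such that
\begin{equation}\label{theta}
\big\|\E\big(g(X_{j_1},\dots,X_{j_v})\mid\cF_0\big)-\E g(X_{j_1},\dots,X_{j_v})\big\|_1
\le v\,\Lip(g)\,\theta_r
\end{equation}
for all $v\ge1$, all $r\le j_1\le\dots\le j_v$ and all bounded Lipschitz $g$.
\end{definition}

By duality, \eqref{theta} says that the covariance of $g(X_{j_1},\dots,X_{j_v})$ with any Lipschitz
function of finitely many $X_s$, $s\le0$, bounded by $1$, is at most $v\Lip(g)\theta_r$. This is the
causal form of the weak dependence of Doukhan and Louhichi (1999) that BDLR use.

By translation we take $x=0$. Throughout, $h=n^{-\beta}$ with $0<\beta<1$ fixed.

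\medskip\noindent{\bf Assumption K:} $K$ is Lipschitz, vanishes outside $[-1,1]$, and $\int K=1$.

\medskip\noindent{\bf Assumption D:} $X_0$ has a bounded density $f$, which is continuous and
positive at $0$. The pairs $(X_0,X_r)$, $r\ge1$, have densities $f_{0,r}$ with
$\sup_r\|f_{0,r}\|_\infty<\infty$.

\medskip Assumption K is always in force. Let $\cP(a)$ be the class of processes that satisfy
Assumption D and $\theta_r=O(r^{-a})$. Let $\cD$ be the class of finitely dependent stationary
processes that satisfy Assumption D. Thus $\cD\subset\cP(a)$ for every $a$. Put
\[
f_h=\int K(u)f(-hu)\,du,\qquad \sigma^2=f(0)\int K^2,\qquad N=N(m)=\lfloor n/m\rfloor h .
\]
For every deterministic step $m$ we have $\E\widehat f_m(0)=f_h$.

\begin{definition}
A {\it rule} is a sequence of steps $\widehat m_n\in\{1,\dots,n\}$, each a measurable function of
$X_1,\dots,X_n$ and of an auxiliary variable $U$, uniform on $[1,2]$ and independent of $X$. The
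rule is {\it valid} at $X$ if
\begin{equation}\label{clt}
\sqrt{N(\widehat m_n)}\,\big(\widehat f_{\widehat m_n}(0)-f_h\big)
\xrightarrow[n\to\infty]{\ \mathrm{law}\ }\mathcal N(0,\sigma^2).
\end{equation}
It is valid on a class if it is valid at each of its members. Its {\it yield} at $X$ is
\[
\sup\big\{y:\ \P\big(N(\widehat m_n)\ge n^y\big)\to1\big\}.
\]
\end{definition}

The yield never exceeds $1-\beta$. For $a>2\beta$, define
\[
\kappa_0(a)=\begin{cases}2(a-2\beta)/(1+a),&a\le1,\\ 1-2\beta/a,&a\ge1,\end{cases}
\qquad\qquad \kappa_1(a)=\frac{2a}{1+a}-2\beta,
\]
and
\begin{equation}\label{kappa}
\kappa(a)=\kappa_0(a)\wedge(1-\beta),\qquad
\bk(a)=\begin{cases}\kappa(a),&a\le1,\\
\big(\kappa_0(a)\vee\kappa_1(a)\big)\wedge(1-\beta),&a>1.\end{cases}
\end{equation}
For $a>1$,
\begin{equation}\label{diff}
\kappa_1(a)-\kappa_0(a)=(a-1)\Big(\frac1{1+a}-\frac{2\beta}a\Big).
\end{equation}

\section{Block method}\label{sec:blocks}

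In this section $X\in\cP(a)$, $a>2\beta$, and $n$ is large. The letter $H$ denotes a Lipschitz
function vanishing outside $[-2,2]$. Constants $C$ may depend on $X$, $K$, $H$, $a$ and $\beta$, but
not on $n$, $m$ or sets of indices. Write
\[
H_i=H(-X_{im}/h),\qquad \overline H_i=H_i-\E H_i,\qquad \E_i=\E(\,\cdot\mid\cF_{im}),\qquad
S_A=\sum_{i\in A}\overline K_i .
\]

\begin{lemma}\label{L1}
For all $m,r\ge1$,
\[
\|\E_0\overline H_r\|_1\le C(mr)^{-a}/h,\qquad \|\E_0\overline H_r\|_2^2\le C(mr)^{-a}\log n .
\]
\end{lemma}

The second bound contains no power of $h$. It uses the bounded density in the same way as the
comparison of dependence coefficients in Dedecker and Prieur (2005).

Put $w=\exp(\sqrt{\log n})$. This is $n^{o(1)}$ and grows faster than every power of $\log n$. A pair
$(m,s)$ is called {\it admissible} in either of two cases:
\begin{itemize}
\item[(I)] $s=1/h$ and $1\le N\le n^{\kappa_0(a)}w^{-20}$;
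\item[(II)] $a>1$, $s=\sqrt N$ and $h^{-2}\le N\le n^{\kappa_1(a)}w^{-20}$.
\end{itemize}
The scale $s$ determines two lengths,
\[
\ell=\lfloor s/w^2\rfloor,\qquad q=\lceil s/w^4\rceil .
\]
Since $s\ge n^\beta$, we have $1\le q\le2\ell/w^2$.

\begin{lemma}\label{L2}
Let $(m,s)$ be admissible and $A\subset\{1,\dots,k\}$. Let $D=\sum_{i\in A}\E_{\tau(i)}\overline H_i$,
where the integers $\tau(i)$ satisfy $q\le i-\tau(i)\le2\ell$. Then $\|D\|_1\le C\sqrt N\,w^{-4}$.
If $a>1$ or $|A|\le\ell$, then also $\|D\|_2^2\le C|A|\,h\,w^{-8}$.
\end{lemma}

To cut an interval of integers at scale $s$ means to divide it, from left to right, into blocks of
lengths $\ell,q,\ell,q,\dots$, the last block being possibly truncated. We write $\cL$ for the family
of blocks of odd rank (the long ones) and $\cS$ for the others. The blocks of $\cS$ occupy a
fraction at most $2/w^2$ of the interval. When the interval is $\{1,\dots,k\}$, put
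\[
Q_\cL=\sum_{B\in\cL}S_B^2,\qquad Q_\cS=\sum_{B\in\cS}S_B^2 .
\]

\begin{lemma}\label{L3}
Consider deterministic admissible pairs $(m_n,s_n)$. Suppose that $Q_\cL/N\to\sigma^2$ in
probability, $\E Q_\cS=o(N)$ and $\E\max_{B\in\cL}S_B^2=o(N)$. Then \eqref{clt} holds for the steps
$m_n$.
\end{lemma}

\begin{lemma}\label{L4}
In case {\rm(I)} with $a>1$, every interval $A\subset\{1,\dots,k\}$ satisfies
\[
\big|\E S_A^2-|A|\,\E K_1^2\big|\le C|A|\,h/w .
\]
\end{lemma}

In case (II) we make no such claim about the variance. The next lemma shows that it can nevertheless
be measured.

\begin{lemma}\label{L5}
In case {\rm(II)}, for $Q=Q_\cL$ and for $Q=Q_\cS$,
\[
\|Q-\E Q\|_1\le C(N+\E Q)/w .
\]
\end{lemma}

\section{Applications to the choice of the step}\label{sec:appli}

\subsection{Known decay rate}

We first need a benchmark.

\begin{prop}\label{known}
Let $X\in\cP(a)$ with $a>2\beta$. Then \eqref{clt} holds for all deterministic steps such that
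$N\to\infty$ and $N\le n^{\kappa_0(a)}w^{-20}$. In particular, some deterministic rule is valid on
$\cP(a)$ with yield $\kappa(a)$.
\end{prop}

Theorem \ref{lower} with $a=a_0$ will show that $\kappa(a)$ cannot be increased.

\subsection{A data-driven step}

Fix $a_0>2\beta$. Let $m_0\in\{1,2,4,\dots\}$ be the smallest power of two such that
$N(m_0)\le n^{\kappa_0(a_0)}w^{-20}$. We simply take $\widehat m_n=m_0$, unless
\begin{equation}\label{window}
1<a_0\le2\qquad\text{and}\qquad\beta<\frac{a_0}{2+2a_0}.
\end{equation}
Under \eqref{window}, call {\it candidates} the powers of two $m\le m_0$ with
$N(m)\le n^{\kappa_1(a_0)}w^{-20}$. For each candidate, cut $\{1,\dots,k\}$ at scale $\sqrt N$ and
compute
\[
\widehat S_B=\sum_{i\in B}\Big(K_i-\frac1k\sum_{j=1}^kK_j\Big),\qquad
\widehat\Delta(m)=\frac1N\Big|\sum_{B\in\cL}\widehat S_B^{\,2}-\sum_{i=1}^kK_i^2\Big|
+\frac1N\sum_{B\in\cS}\widehat S_B^{\,2}.
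\]
This compares a block estimate of the variance, of the type of Carlstein (1986), with the estimate
that would be right under independence. Then
\begin{equation}\label{rule}
\widehat m_n=\text{the smallest candidate $m$ with }\widehat\Delta(m)\le U/\log n,
\end{equation}
and $\widehat m_n=m_0$ if there is none. For the finitely many $n$ for which these definitions do not
make sense, take $\widehat m_n=1$. The random threshold prevents the selection from distorting the
limit law.

\begin{theorem}\label{upper}
Let $a_0>2\beta$. The rule above is valid on $\cP(a_0)$. For every $a\ge a_0$ and every
$X\in\cP(a)$, its yield at $X$ is at least $\kappa(a)\wedge\bk(a_0)$.
\end{theorem}

\subsection{Lower bounds}

\begin{theorem}\label{lower}
Let $a\ge a_0>2\beta$, and consider any rule that is valid on $\cP(a_0)$. Its yield is at most
$\bk(a_0)$ at some finitely dependent process $X\in\cD$. Its yield is at most
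$\kappa(a)\wedge\bk(a_0)$ at some $X\in\cP(a)$.
\end{theorem}

The two theorems together answer the question of the introduction. Put
\[
a_*=2\wedge\frac{1+\beta}{1-\beta}.
\]

\begin{cor}\label{cor}
Let $a_0>2\beta$, and consider the rules that are valid on $\cP(a_0)$.
\begin{enumerate}
\item Some rule guarantees a yield larger than $\kappa(a_0)$ on some class $\cP(a)$ if and only if
$1<a_0<2$ and $\beta<a_0/(2+2a_0)$.
\item Some rule guarantees the yield $\kappa(a)$ on $\cP(a)$ for all $a\ge a_0$ if and only if
$a_0\ge a_*$.
\item If $a_0>a_*$, the rule of Theorem \ref{upper} satisfies $\P(\widehat m_n=1)\to1$ for every
$X\in\cP(a)$ with $a>2$. If $a_0<a_*$, no rule has this property even on $\cD$.
\end{enumerate}
\end{cor}

Theorem \ref{lower} is not caused by the loss of the discarded observations. It follows from the next
proposition, in which the intervals and estimators are arbitrary measurable functions of
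$(X_1,\dots,X_n,U)$.

\begin{prop}\label{any}
Let $a>2\beta$.
\begin{enumerate}
\item[(i)] Assume $\bk(a)<1-\beta$. Let $I_n$ be intervals with $\liminf_n\P(f_h\in I_n)>0$ for each
$X\in\cP(a)$. Then there is $X\in\cD$ such that, for every $y>\bk(a)$,
\[
\limsup_n\P\big(|I_n|>n^{-y/2}\big)>0 .
\]
\item[(ii)] Assume $1<a<2$. For any estimators $T_n$, there is $X\in\cP(a)$ such that
\[
\limsup_n\P\big(|T_n-f_h|>n^{-\kappa(a)/2}/\log n\big)\ge1/3 .
\]
\end{enumerate}
\end{prop}

\begin{remark}
A $\theta$-weakly dependent process is $\lambda$-weakly dependent, in the sense of BDLR, with the
same coefficients. The lower bounds therefore apply to rules that must be valid under
$\lambda$-dependence. We do not claim that they are sharp there.
\end{remark}

\subsection{The subsampled mean}

The proof of Proposition \ref{any}(i) also gives a bound for the mean.

\begin{prop}\label{mean}
Let $0<a<1$. Let $I_n$ be intervals with $\liminf_n\P(\E X_0\in I_n)>0$ for each stationary
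$[-1,1]$-valued process with $\theta_r=O(r^{-a})$. Then some finitely dependent process of this class
satisfies $\limsup_n\P(|I_n|>n^{-y/2})>0$ for every $y>2a/(1+a)$.
\end{prop}

Consider a data-driven step that gives the C.L.T. for the subsampled mean of every bounded process
with polynomial decay, the mean being unknown. For each $\varepsilon>0$, there is then a finitely
dependent process on which it keeps fewer than $n^\varepsilon$ observations, with a probability that
does not tend to zero.

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma \ref{L1}]
Put $Y=\E_0\overline H_r$. The first bound is \eqref{theta} with $v=1$. For $z\ge2h$, let $\chi_z$ be
equal to $1$ on $[-z,z]$, to $0$ outside $[-2z,2z]$, and linear in between. Put
$V=\chi_z(X_{rm})$. Then $|H_r|\le\|H\|_\infty V$ and $\E V\le4\|f\|_\infty z$, so that
\[
|Y|\le\|H\|_\infty\big(|\E_0V-\E V|+8\|f\|_\infty z\big).
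\]
Let $c=\|H\|_\infty(1+8\|f\|_\infty)$. Since $\Lip\chi_z=1/z$, Markov's inequality and \eqref{theta}
give
\[
\P(|Y|>cz)\le\P(|\E_0V-\E V|>z)\le\theta_{mr}/z^2,\qquad z\ge2h .
\]
As $|Y|\le2\|H\|_\infty$, we conclude that
\[
\E Y^2\le4ch\,\E|Y|+\int_{2ch}^{2\|H\|_\infty}2y\,\frac{c^2\theta_{mr}}{y^2}\,dy
\le C\theta_{mr}\log n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{L2}]
Put $\rho(r)=r(mr)^{-a}/h$. From $m\ge nh/(2N)$ we get
\begin{gather*}
\rho(1/h)\le C\big(N\,n^{-(1-2\beta/a)}\big)^a,\qquad
\rho(\sqrt N)\le C\big(N\,n^{-\kappa_1(a)}\big)^{(1+a)/2},\\
\rho(\sqrt N/h)\le C\big(N\,n^{-2(a-2\beta)/(1+a)}\big)^{(1+a)/2}.
\end{gather*}
For $a\le1$ the function $\rho$ is nondecreasing. Hence admissibility implies
\begin{equation}\label{rho}
\rho(s)\le Cw^{-10(1+a)},\qquad\text{and also}\quad\rho(\sqrt N/h)\le Cw^{-10}\ \text{ if }a\le1 .
\end{equation}
In particular,
\begin{equation}\label{rho2}
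\ell(mq)^{-a}\le h\,w^{4a}\rho(s)\le Chw^{-10}.
\end{equation}
If $|A|\le\ell$, the $L^2$ bound follows from \eqref{rho2}, Lemma \ref{L1} and the triangle
inequality.

For general $A$ we use a telescoping sum, as in the mixingale method of McLeish (1975). With
$r_j=2^{j+1}\ell$,
\[
D=\sum_{i\in A}(\E_{\tau(i)}-\E_{i-r_0})\overline H_i
+\sum_{j=0}^{J-1}\sum_{i\in A}(\E_{i-r_j}-\E_{i-2r_j})\overline H_i
+\sum_{i\in A}\E_{i-r_J}\overline H_i .
\]
In the first sum, terms whose indices differ by at least $r_0$ are orthogonal. By Lemma \ref{L1} and
\eqref{rho2}, its squared $L^2$ norm is at most $C|A|hw^{-10}\log n$. At level $j$, terms whose
indices differ by at least $r_j$ are orthogonal. So the squared norm of this level is at most
$C|A|h\rho(r_j)\log n$.

If $a>1$, the numbers $\rho(r_j)$ decrease geometrically, and $\rho(r_0)\le Cw^{-10}$ by
\eqref{rho2}. The last sum tends to $0$ in $L^2$ as $J\to\infty$. This proves the $L^2$ bound, which
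implies the $L^1$ bound.

If $a\le1$, put $R=\sqrt N/h$ and choose $J$ with $R\le r_J<2R$. There are $O(\log n)$ levels, and
each has $\rho(r_j)\le\rho(R)\le Cw^{-10}$. By Lemma \ref{L1}, the last sum has $L^1$ norm at most
$Ck(mR)^{-a}/h=C\sqrt N\rho(R)$. The $L^1$ bound follows.
\end{proof}

\noindent{\bf A decomposition.} By Assumption D, every finite set $B$ satisfies
\begin{equation}\label{pair}
\E S_B^2=|B|\,\E K_1^2+O(|B|^2h^2).
\end{equation}
Moreover $\E K_1^2/h\to\sigma^2$. Cut an interval $A\subset\{1,\dots,k\}$ at an admissible scale. For
each block $B$, put $D_B=\E_{\min B-q}S_B$ and $M_B=S_B-D_B$. Then
\begin{equation}\label{dec}
S_A=\sum_{B\in\cL}M_B+\sum_{B\in\cS}M_B+D,\qquad D=\sum_BD_B .
\end{equation}
Two blocks of the same family are separated by at least $q$ indices. So $(M_B)_{B\in\cL}$ and
$(M_B)_{B\in\cS}$ are both martingale difference sequences. Lemma \ref{L2} applies to $D$ and to each
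$D_B$, and
\begin{equation}\label{MB}
\E M_B^2=\E S_B^2-\E D_B^2,\qquad \E D_B^2\le C|B|hw^{-8}.
\end{equation}
Relations \eqref{pair}--\eqref{MB} also hold for the function $K^2$ in place of $K$. Since
$\ell h\le\sqrt N$ in both admissible cases, they give
\begin{equation}\label{lln}
\Big\|\sum_{i=1}^k(K_i^2-\E K_1^2)\Big\|_1\le C\sqrt{N(1+\ell h)}\le CN^{3/4}.
\end{equation}

\begin{proof}[Proof of Lemma \ref{L3}]
Take $A=\{1,\dots,k\}$ in \eqref{dec}. The last two terms are $o(\sqrt N)$ in $L^1$. By \eqref{MB},
$\E\sum_BD_B^2=o(N)$. Therefore $N^{-1}\sum_{\cL}M_B^2\to\sigma^2$ in probability, and
$\E\max_\cL M_B^2=o(N)$.

We conclude with Theorem 2.3 of McLeish (1974). It implies that the row sums of a martingale
difference array converge in law to $\mathcal N(0,\sigma^2)$ if the largest modulus of a term tends
to $0$ in $L^2$ and the sum of squares tends to $\sigma^2$ in probability.
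\end{proof}

\begin{proof}[Proof of Lemma \ref{L4}]
Cut $A$ at scale $1/h$, so that $\ell h\le w^{-2}$. By \eqref{pair} and \eqref{MB}, the first term of
\eqref{dec} has second moment $|A|\,\E K_1^2+O(|A|hw^{-2})$. The second term has second moment
$O(|A|hw^{-2})$. So does the third, by Lemma \ref{L2}, since $a>1$. The Cauchy--Schwarz inequality
bounds the cross terms by $C|A|h/w$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L5}]
Divide $\{1,\dots,k\}$ into consecutive groups $\Gamma$ of length $R=\lceil1/h\rceil(\ell+q)$, the
last one being possibly shorter. Each group is a union of blocks, and
$\sqrt N\le\ell/h\le R\le4\ell/h$. Write $Q=\sum_\Gamma Q_\Gamma$, where $Q_\Gamma$ collects the
blocks contained in $\Gamma$.

{\it Step 1: truncation.} Put $W_i=\chi_h(X_{im})\in[0,1]$ and $W_\Gamma=\sum_{i\in\Gamma}W_i$. We have
$|S_B|\le C\ell$ and $|\overline K_i|\le C(W_i+h)$. Thus
\begin{equation}\label{QG}
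Q_\Gamma\le C\ell\,(W_\Gamma+\ell).
\end{equation}
Since $e^z\le1+2z$ on $[0,1]$, we have $\E_{i-\ell}\,e^{W_i}\le\exp(2\E_{i-\ell}W_i)$. So, for each
residue class $\Gamma'$ of $\Gamma$ modulo $\ell$,
\[
\E\exp\Big(\sum_{i\in\Gamma'}(W_i-2\E_{i-\ell}W_i)\Big)\le1 .
\]
Apply Markov's inequality to each class. Outside an event of probability at most
$\ell\exp(-\log^2n)$,
\[
W_\Gamma\le\ell\log^2n+2\sum_{i\in\Gamma}\E_{i-\ell}W_i\le C\ell\log^2n+2|D_\Gamma|,
\qquad D_\Gamma=\sum_{i\in\Gamma}\E_{i-\ell}(W_i-\E W_i).
\]
Put $T=N/w^3$ and recall that $\ell^2\le N/w^4$. Outside the same event, \eqref{QG} gives
\[
Q_\Gamma\le C\ell^2\log^2n+D_\Gamma^2\le T+D_\Gamma^2 .
\]
Lemma \ref{L2} with $H=\chi_1$ gives $\E D_\Gamma^2\le C|\Gamma|hw^{-8}$. The exceptional events are
negligible, because $Q_\Gamma\le Cn^2$ always. Hence
\begin{equation}\label{trunc}
\sum_\Gamma\E(Q_\Gamma-T)_+\le CNw^{-8}.
\end{equation}

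{\it Step 2: concentration of the truncated sum.} Put
\[
G_\Gamma=Q_\Gamma\wedge T,\qquad G_\Gamma'=\E_{\min\Gamma-R}\,G_\Gamma .
\]
The variables $G_\Gamma-G'_\Gamma$ are martingale differences along the groups of odd rank, and also
along those of even rank. Therefore
\[
\Big\|\sum_\Gamma(G_\Gamma-G'_\Gamma)\Big\|_2\le2\Big(\sum_\Gamma\E G_\Gamma^2\Big)^{1/2}
\le2\sqrt{T\,\E Q}\le(N+\E Q)/w .
\]
Next, $G_\Gamma$ is a bounded function of $|\Gamma|$ observations with Lipschitz constant at most
$C\ell/h\le CR$. By \eqref{theta},
\[
\sum_\Gamma\|G'_\Gamma-\E G_\Gamma\|_1\le CkR(mR)^{-a}=CN\rho(R)\le CN\rho(\sqrt N)\le CNw^{-20}.
\]
Here we used $R\ge\sqrt N$, the fact that $\rho$ decreases when $a>1$, and \eqref{rho}. These two
bounds and \eqref{trunc} prove the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{known}]
We check the conditions of Lemma \ref{L3} in case (I), where $k\ell h^2\le N/w^2$. By \eqref{pair},
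$\E Q_\cS\le CN/w^2$. Put $S_B^\circ=\sum_{i\in B}K_i$. Assumption D gives
\[
\sum_B(\E S_B^\circ)^2\le Ck\ell h^2,\qquad
\sum_B\E\Big|(S_B^\circ)^2-\sum_{i\in B}K_i^2\Big|\le Ck\ell h^2 .
\]
The short blocks contribute $O(N/w^2)$ to $\E\sum_iK_i^2$. With \eqref{lln} and $N\to\infty$, this
shows that $Q_\cL/N\to\sigma^2$ in probability.

Finally, let $\nu_B$ be the number of $i\in B$ with $|X_{im}|\le h$. Then
\[
(S_B^\circ)^2\le C\nu_B^2\le C\big(1+2\nu_B(\nu_B-1)\big),\qquad
\sum_B\E\,\nu_B(\nu_B-1)\le Ck\ell h^2 .
\]
Hence $\E\max_BS_B^2\le C(1+N/w^2)=o(N)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
If \eqref{window} fails, then $\bk(a_0)=\kappa(a_0)$ by \eqref{kappa} and \eqref{diff}, and
Proposition \ref{known} suffices. Assume \eqref{window}, so that
$2\beta<\kappa_0(a_0)<\kappa_1(a_0)$. There are $O(\log n)$ candidates. Each satisfies
$N\ge N(m_0)=n^{\kappa_0(a_0)+o(1)}\ge h^{-2}$, and so falls under case (II) with exponent $a_0$. Let
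$X\in\cP(a_0)$.

{\it Step 1: accuracy of the test statistic.} For a candidate $m$, put
\[
\Delta(m)=\frac{|\E Q_\cL-k\,\E K_1^2|+\E Q_\cS}N,\qquad
V=N+\E Q_\cL+\E Q_\cS\le CN\big(1+\Delta(m)\big).
\]
Let $S=S_{\{1,\dots,k\}}$. By \eqref{dec}, \eqref{MB} and Lemma \ref{L2}, $\E S^2\le CV$. Since
$\widehat S_B-S_B=-|B|S/k$,
\[
\E\sum_B(\widehat S_B-S_B)^2\le\frac\ell k\,\E S^2\le\frac{CV}{w^2}.
\]
By the Cauchy--Schwarz inequality, $\E\sum_B|\widehat S_B^{\,2}-S_B^2|\le CV/w$. Combining this with
Lemma \ref{L5} and \eqref{lln}, we get $\E|\widehat\Delta(m)-\Delta(m)|\le C(1+\Delta(m))/w$. So,
with probability tending to one,
\begin{equation}\label{acc}
|\widehat\Delta(m)-\Delta(m)|\le\big(1+\Delta(m)\big)/\sqrt w\qquad\text{for all candidates }m .
\end{equation}

{\it Step 2: removing the selection effect.} The numbers $\Delta(m)$ are deterministic. The
probability that $U/\log n$ lies within $4/\sqrt w$ of one of them is $O(\log^2n/\sqrt w)$, which
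tends to zero. If this does not happen and \eqref{acc} holds, then for every candidate
\[
\widehat\Delta(m)\le U/\log n\quad\Longleftrightarrow\quad\Delta(m)\le U/\log n .
\]
Let $m_n^*(u)$ be defined by \eqref{rule} with $(\Delta,u)$ in place of $(\widehat\Delta,U)$, again
with default value $m_0$. We have shown that $\P(\widehat m_n=m_n^*(U))\to1$.

{\it Step 3: validity.} Fix $u\in[1,2]$. The steps $m_n^*(u)$ are deterministic. Along the $n$ for
which $m_n^*(u)=m_0$, Proposition \ref{known} gives \eqref{clt}. Along the other $n$, we have
$\Delta(m_n^*(u))\to0$. Then $\E Q_\cS=o(N)$, and $Q_\cL/N\to\sigma^2$ in probability by Lemma
\ref{L5}. Also $\max_B|S_B|\le C\ell=o(\sqrt N)$. So Lemma \ref{L3} gives \eqref{clt} there too.
Since $U$ is independent of $X$, dominated convergence in $u$ gives \eqref{clt} for $m_n^*(U)$, and
hence for $\widehat m_n$.

{\it Step 4: yield.} Let $X\in\cP(a)$ with $a\ge a_0$. Let $m_1$ be the smallest power of two with
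\[
N(m_1)\le n^{\kappa_0(a)\wedge\kappa_1(a_0)}w^{-20}.
\]
It is a candidate. It also falls under case (I) with exponent $a$. Applying Lemma \ref{L4} to each
block used in the test gives $\Delta(m_1)\le C/w<1/\log n$. Thus $\P(\widehat m_n\le m_1)\to1$. The
yield is therefore at least
$\kappa_0(a)\wedge\kappa_1(a_0)\wedge(1-\beta)=\kappa(a)\wedge\bk(a_0)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{any}]
We modify a process infinitely often, each time defeating the procedure at one more sample size.
This scheme is familiar from impossibility results for ergodic processes; see Ornstein and Weiss
(1990) and Ryabko (2010). Here it must preserve the decay exponent and Assumption D. Put
\[
M(X)=\|f\|_\infty\vee\sup_r\|f_{0,r}\|_\infty,\qquad \Theta(X)=\sup_rr^a\theta_r .
\]
Say that a process $\widetilde X$ with marginal density $\widetilde f$ is {\it $\delta$-close} to $X$
if
\[
\P(\widetilde X_0\ne X_0)\le\delta,\quad\sup|\widetilde f-f|\le\delta,\quad
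M(\widetilde X)\le M(X)+\delta,\quad\Theta(\widetilde X)\le\Theta(X)+\delta .
\]

{\it Step 1: one perturbation.} Fix $X\in\cD$. Let a width $b$, an integer $L$ and a probability
$\alpha$ depend on $n$. Put $p=1-(1-\alpha)^L\le L\alpha$, and assume that
\begin{equation}\label{cond}
b\to0,\qquad b/h\to\infty,\qquad L\to\infty,\qquad p\,(b/h)^2\to0,\qquad p\,b^2L^a\to0 .
\end{equation}
Let $(\eta_t)$ be i.i.d. Bernoulli$(\alpha)$ variables, independent of everything defined so far.
Let $\psi(z)=zh/b$ for $|z|\le b$, and $\psi(z)=z$ otherwise. Define
\[
\widetilde X_t=\begin{cases}\psi(X_t)&\text{if }\max(\eta_{t-L+1},\dots,\eta_t)=1,\\
X_t&\text{otherwise.}\end{cases}
\]
We claim that, for any $\delta>0$ and all large $n$, $\widetilde X$ belongs to $\cD$ and is
$\delta$-close to $X$.

First, $\P(\widetilde X_0\ne X_0)\le p\to0$. Next, $\widetilde f=(1-p)f+pg$, where $g(z)$ equals
$(b/h)f(zb/h)$ for $|z|\le h$, zero for $h<|z|\le b$, and $f(z)$ for $|z|>b$. So $\widetilde f$ is
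continuous and positive at $0$, and $\sup|\widetilde f-f|\le M(X)pb/h\to0$.

For pairs, condition on $\eta$. With probability at most $2p$, the map $\psi$ is applied to one or
both coordinates, and the conditional density is then at most $M(X)(b/h)^2$. Hence
$M(\widetilde X)\le M(X)(1+2p(b/h)^2)$.

Finally, $\E|\widetilde X_0-X_0|\le2M(X)pb^2$. The past of $\widetilde X$ is contained in
$\cF_0\vee\sigma(\eta)$, and $\eta$ is independent of $X$. Replacing $\widetilde X$ by $X$ inside the
test function in \eqref{theta} therefore gives
\[
\theta_r(\widetilde X)\le\theta_r(X)+2\,\E|\widetilde X_0-X_0| .
\]
Once $L$ exceeds the dependence range of $X$, the process $\widetilde X$ is finitely dependent with
$\theta_r(\widetilde X)=0$ for $r\ge L$. So $\Theta(\widetilde X)\le\Theta(X)+4M(X)pb^2L^a$, and the
claim follows from \eqref{cond}.

The perturbation moves the target by
\begin{equation}\label{shift}
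\widetilde f_h-f_h=p\,c_n,\qquad
c_n=\frac bh\int K(u)f(-bu)\,du-f_h\sim\frac bh\,f(0),
\end{equation}
where $c_n$ does not depend on $\alpha$.

{\it Step 2: infinitely many perturbations.} Let $X^{(0)}$ be i.i.d. uniform on $[-1,1]$, and put
$\delta_1=1/8$. At stage $j\ge1$ we shall choose a sample size $n_j$, larger than the earlier ones,
and a perturbation $X^{(j)}\in\cD$ that is $\delta_j$-close to $X^{(j-1)}$. We then set
$\delta_{j+1}=(\delta_j/2)\wedge n_j^{-2}$.

By the Borel--Cantelli lemma, each $X_t^{(j)}$ is almost surely constant for large $j$. Call the limit
$X^\infty_t$. The finite-dimensional laws converge in total variation. So $X^\infty$ is stationary,
and it inherits the uniform bound on pair densities and the covariance form of \eqref{theta}, with
$\theta_r\le r^{-a}/4$. The marginal densities converge uniformly. Their limit $f^\infty$ is bounded,
continuous at $0$, and satisfies $f^\infty(0)\ge1/4$. Thus $X^\infty\in\cP(a)$. Moreover, for $n=n_j$
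and $j$ large,
\begin{equation}\label{glue}
\P\big(X^\infty_t\ne X_t^{(j)}\text{ for some }1\le t\le n\big)\le\frac2n,\qquad
|f_h^\infty-f_h^{(j)}|\le\frac{2\|K\|_1}{n^2}\le\frac1n .
\end{equation}

{\it Step 3: proof of (i).} Choose exponents $(l,\gamma)$ as follows.
\begin{center}
\begin{tabular}{l|c|c}
&$l$&$\gamma$\\ \hline
$a\le1$&$(1+2\beta)/(1+a)$&$\beta$\\
$a>1$ and $\beta\le a/(2+2a)$&$1/(1+a)$&$0$\\
$a>1$ and $\beta>a/(2+2a)$&$2\beta/a$&$\beta-(1-l)/2$
\end{tabular}
\end{center}
In each case $0<l<1$, $0\le\gamma\le\beta$, and
\begin{equation}\label{exps}
l-1+2\beta-2\gamma\le0,\qquad l(1+a)-1-2\gamma=0,\qquad 1-l+\gamma-\beta=\bk(a)/2 .
\end{equation}
The last identity uses $\bk(a)<1-\beta$. Take $L=\lfloor n^l\rfloor$. Take $b=h\log n$, $b=1/\log n$
and $b=n^{-\gamma}$ in the three respective cases.

Suppose that (i) is false. At stage $j$, the process $X=X^{(j-1)}$ is in $\cD$. So there is
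$y>\bk(a)$ such that $\P(|I_n|\le n^{-y/2})\to1$ under $X$. Consider the $j$ perturbations of $X$
with
\[
\alpha=\frac{i}{n\log^3n},\qquad i=1,\dots,j .
\]
By \eqref{exps}, they all satisfy \eqref{cond}. Let $v_1,\dots,v_j$ be their values of
$\widetilde f_h$. Since $p\sim L\alpha$, \eqref{shift} and \eqref{exps} show that these values lie at
mutual distances $n^{-\bk(a)/2+o(1)}$. For large $n$, this exceeds $n^{-y/2}+2/n$. An interval of
length at most $n^{-y/2}$ then meets at most one of the sets $[v_i-1/n,v_i+1/n]$. Hence, for some
$i$, the interval $I_n$ meets the $i$th set with probability at most $1/j+o(1)$ under $X$.

The $i$th perturbation agrees with $X$ on $\{1,\dots,n\}$, except with probability at most
$(n+L)\alpha\to0$. So, for large $n$, the same probability is at most $2/j$ under this perturbation.
Choose such an $n$ as $n_j$, large enough for $\delta_j$-closeness, and this perturbation as
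$X^{(j)}$.

By \eqref{glue}, under $X^\infty$ the interval $I_{n_j}$ contains $f^\infty_h$ with probability at
most $2/j+2/n_j$. This tends to zero although $X^\infty\in\cP(a)$, a contradiction.

{\it Step 4: proof of (ii).} We use Le Cam's two-point argument at each stage. Take
\[
L=\lfloor h^{-2/a}\rfloor,\qquad b=h\log n,\qquad \alpha_0=\frac1{L\log^3n},\qquad
\alpha_1=\alpha_0+\frac1{10}\sqrt{\frac{\alpha_0}n}.
\]
Since $a>2\beta$, we have $n\alpha_0\to\infty$, and so $\alpha_1\sim\alpha_0$. Both perturbations of
$X^{(j-1)}$ satisfy \eqref{cond}. The sample involves at most $2n$ of the variables $\eta_t$. The
Kullback--Leibler divergence between its two laws is thus at most
\[
\frac{2n(\alpha_1-\alpha_0)^2}{\alpha_0(1-\alpha_0)}=\frac1{50}+o(1).
\]
By Pinsker's inequality, their total variation distance is at most $1/3$ for large $n$. By
\eqref{shift}, the two targets differ by
\[
(1+o(1))\,L(\alpha_1-\alpha_0)\,c_n\sim\frac{f(0)}{10}\,\frac{n^{-\kappa(a)/2}}{\sqrt{\log n}},
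\]
which exceeds $4n^{-\kappa(a)/2}/\log n$ for large $n$. Hence one of the two perturbations satisfies
\[
\P\big(|T_n-\widetilde f_h|>2n^{-\kappa(a)/2}/\log n\big)\ge1/3 .
\]
Choose it as $X^{(j)}$, with $n_j=n$ large enough for $\delta_j$-closeness. By \eqref{glue},
$X^\infty$ has the property stated in (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
If $\bk(a_0)=1-\beta$, the first assertion is trivial. Otherwise, apply Proposition \ref{any}(i) with
exponent $a_0$ to the intervals with centre $\widehat f_{\widehat m_n}(0)$ and radius
$N(\widehat m_n)^{-1/2}$. By validity, their coverage has a positive limit at each process of
$\cP(a_0)$. The resulting process in $\cD$ has yield at most $\bk(a_0)$.

Since $\cD\subset\cP(a)$, the second assertion remains to be proved only when $\kappa(a)<\bk(a_0)$.
This forces $1<a<2$. Apply Proposition \ref{any}(ii) to $T_n=\widehat f_{\widehat m_n}(0)$. If the
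yield at the resulting process exceeded $\kappa(a)$, validity would give $T_n-f_h=O_\P(n^{-y/2})$ for
some $y>\kappa(a)$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
By \eqref{kappa} and \eqref{diff}, $\bk(a_0)>\kappa(a_0)$ holds exactly under the conditions of
item 1. Also, $\bk(a_0)=1-\beta$ holds exactly when $a_0\ge a_*$. Since $\kappa(a)=1-\beta$ for
$a\ge2$, Theorems \ref{upper} and \ref{lower} give items 1 and 2 and the second half of item 3.

For the first half of item 3, if $a_0>2$ then $m_0=1$ for large $n$. If $a_*<a_0\le2$, then
$\kappa_1(a_0)>1-\beta\ge\kappa_0(a_0)$, so \eqref{window} holds. For $a>2$ we also have
$\kappa_0(a)>1-\beta$. Hence $m_1=1$ for large $n$ in Step 4 of the proof of Theorem \ref{upper}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{mean}]
Repeat Steps 1--3 of the proof of Proposition \ref{any} with $\psi\equiv1$. Drop the two conditions
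on densities from the definition of closeness. At stage $j$, take $L=\lfloor n^{1/(1+a)}\rfloor$ and
$\alpha=i/(n\log n)$ for $i=1,\dots,j$.

Now $\E|\widetilde X_0-X_0|\le2p$ and $pL^a\to0$, so the perturbations are $\delta_j$-close for large
$n$. They change the sample with probability at most $(n+L)\alpha\to0$. They move the mean by
$p(1-\E X_0)$, and $\E X_0\le2\sum_j\delta_j\le1/2$ throughout the construction. The $j$ means
therefore lie at mutual distances $n^{-a/(1+a)+o(1)}$. All later stages together move the mean by at
most $4n_j^{-2}$. The contradiction of Step 3 follows as before.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}\small
\item Bardet, J.-M., Doukhan, P., Lang, G. and Ragache, N. (2008). Dependent Lindeberg central limit
theorem and some applications. {\it ESAIM Probab. Stat.} 12, 154--172. We refer to the version
arXiv:math/0701872.
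\item Cai, T. T. and Low, M. G. (2004). An adaptation theory for nonparametric confidence intervals.
{\it Ann. Statist.} 32, 1805--1840.
\item Carlstein, E. (1986). The use of subseries values for estimating the variance of a general
statistic from a stationary sequence. {\it Ann. Statist.} 14, 1171--1179.
\item Coulon-Prieur, C. and Doukhan, P. (2000). A triangular central limit theorem under a new weak
dependence condition. {\it Statist. Probab. Lett.} 47, 61--68.
\item Dedecker, J. and Prieur, C. (2005). New dependence coefficients. Examples and applications to
statistics. {\it Probab. Theory Related Fields} 132, 203--236.
\item Doukhan, P. and Louhichi, S. (1999). A new weak dependence condition and applications to moment
inequalities. {\it Stochastic Process. Appl.} 84, 313--342.
\item Hamadou, M.-A., Longla, M., Muia, M. N. and Hasan, M. (2026). Random weighting inference for
linear regression under serial dependence of unknown form. arXiv:2605.20634.
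\item Herrera-Mar\'in, M. (2026). Minimax and adaptive inference for branching ratios under long
memory. arXiv:2609.38267.
\item Khaleghi, A. and Lugosi, G. (2023). Inferring the mixing properties of a stationary ergodic
process from a single sample-path. {\it IEEE Trans. Inform. Theory} 69.
\item Low, M. G. (1997). On nonparametric confidence intervals. {\it Ann. Statist.} 25, 2547--2554.
\item McLeish, D. L. (1974). Dependent central limit theorems and invariance principles. {\it Ann.
Probab.} 2, 620--628.
\item McLeish, D. L. (1975). A maximal inequality and dependent strong laws. {\it Ann. Probab.} 3,
829--839.
\item Ornstein, D. S. and Weiss, B. (1990). How sampling reveals a process. {\it Ann. Probab.} 18,
905--930.
\item P\"otscher, B. M. (2002). Lower risk bounds and properties of confidence sets for ill-posed
estimation problems with applications to spectral density and persistence estimation, unit roots,
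and estimation of long memory parameters. {\it Econometrica} 70, 1035--1065.
\item Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. {\it Ann.
Statist.} 34, 229--253.
\item Ryabko, D. (2010). Discrimination between B-processes is impossible. {\it J. Theoret. Probab.}
23, 565--575.
\end{list}
\end{document}
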